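# The Price of Hidden Data in Collaborative Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Shao showed that individual rationality costs nothing in collaborative Bayesian active learning when the principal knows every agent's pool. We show that this breaks down when agents can hide points. We keep their requirements of exact recovery and correct labels, and we allow no payments.

Suppose that an agent may answer a request with a label she has deduced. For every $\varepsilon>0$, we construct classes and priors, with $O(1/\varepsilon^2)$ agents and arbitrarily large pools, on which every strategyproof protocol labels a $1-\varepsilon$ fraction of some instance where $O(1/\varepsilon)$ labels suffice. Relaxing strategyproofness by a factor $\alpha$ lowers the limiting fraction to exactly $1/\alpha$. A linear number of labels also remains necessary, against a logarithmic optimum, under Bayesian incentives with independent pools, and for two agents with a uniform prior.

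If the principal can instead verify that every requested query is performed, and running time is unrestricted, the best strategyproof approximation ratio for $k\ge2$ agents is exactly $(k+1)/2$.

## 1 Introduction

Active learning saves labels by choosing which points to query. When several agents learn the same target, a few informative points held by one of them may spare the others most of their work. The owner of these points, however, is the one who pays for them.

Cohen and Shao (2024) studied whether such an agent would agree to collaborate. They call a protocol *individually rational* (IR) if no agent would make fewer queries, in expectation, by learning alone. They proved that every optimal algorithm is IR. They also converted any baseline algorithm into one that is IR with respect to that baseline, with no increase in total label complexity.

In their model the pools are public, and an agent either joins with all her data or stays out. A hospital that can keep all its patients out of a study can usually keep out just some of them. We ask whether the guarantee survives this freedom. Each agent now reports a subset of her pool, answers the principal's requests correctly, and receives the labels of the points she reported. A protocol is *strategyproof* if she cannot do better than to report everything and follow the instructions.

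The following example shows what a single hidden point can do.

**Example 1.1.** Two agents have $n$ base points each. With prior probability close to one all labels are $0$, but the agents must be certain. An agent may also own one *hint* $z_b$, where $b\in[n]$ is private. A $0$ on the hint implies a $0$ on all her base points except the $b$-th. If that point is also $0$, then so are all base points of both agents.

When exactly one agent has a hint, about two queries suffice. When both have hints, three are needed: the two hints and one of the two exceptional points. Averaging over the indices, one of the agents then pays at least about $3/2$.

She could instead hide her hint, query it privately, and answer every request for free except a request for her $b$-th point. This costs about $1$ plus the probability of that request. The principal does not know $b$. To deter her, it must request about half of her base points, on average, when only the other agent reports a hint. If she really has no hint, she therefore pays about $n/2$.

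**Audits.** The deviating agent in the example never gives a wrong label. The principal could stop her only by verifying that the requested queries are performed, for instance by collecting receipts from the labeler. We call such verification an *audit*. Audits correspond to the commitment assumption of Cohen and Shao, and we treat the problem both with and without them.

**Contributions and Organization.** Section 2 defines the model. Let $m$ be the total size of the pools and $Q^*$ the optimal label complexity. Section 3 proves three lower bounds without audits, all for randomized protocols of unrestricted running time.

- A strategyproof protocol can be forced to use $(1-\varepsilon)m$ labels when $Q^*=O(1/\varepsilon)$, with $O(1/\varepsilon^2)$ agents. If agents ignore gains up to a factor $\alpha$, the bound is $(1-\varepsilon)m/\alpha$, with $Q^*$ and the number of agents depending only on $\alpha$ and $\varepsilon$.
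- The same fraction is necessary in expectation under Bayesian incentives, for independent pools with $O(\log m)$ agents and expected optimum $O(\log m)$.
- The first two bounds use a prior concentrated on one hypothesis. With a uniform prior and two agents, $\Omega(m)$ labels can be necessary when $Q^*=O(\log m)$.

Section 4 shows that the fraction $1/\alpha$ and the uniform-prior ratio $m/\log m$ are tight. Section 5 shows that with audits the optimal ratio is $(k+1)/2$, whatever the size of the pools. The protocols in these two sections are not computationally efficient.

**Related Work.** The closest work is that of Cohen and Shao (2024), which builds on the average-case model of Dasgupta (2004). They compare IR protocols with truthful mechanisms, and they leave open the relaxation of full knowledge of the pools. Our audited protocol reuses their device of letting some agents learn alone and feeding the recovered labels to a joint algorithm. Withholding part of one's pool is the standard manipulation in multi-hospital kidney exchange (Ashlagi and Roth, 2011), and we take it from there.

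**Mechanisms without money.** Koutsoupias (2014) proved that $(k+1)/2$ is the optimal truthful ratio for assigning one task to $k$ machines that are bound by their reports. The lower bound in Section 5 is his argument, embedded in active learning. What is new in that section is the upper bound, which must handle adaptive plans in which agents complement one another. Making each agent's expected cost equal to an optimal objective value is also a known idea; see the LP mechanism of Giannakopoulos, Koutsoupias and Kyropoulou (2016). We give each agent a different objective.

**Strategic data collection.** Clinton et al. (2025) prove an $\Omega(\sqrt k)$ price of stability for collaborative mean estimation, where costs are public and data can be fabricated. Echenique and Prasad (2019) study active learning from one agent who answers strategically. Our lower bounds use no false labels, and without audits the loss is unbounded already for two agents.

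## 2 Preliminaries and Model

A finite domain $\mathcal X$, a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and a full-support prior $\pi$ on $\mathcal H$ are public. The target is drawn from $\pi$. Agent $i\in[k]$ has a private pool $X_i\subseteq\mathcal X$. She can query only her own points, and she must recover all their labels with certainty.

We call $X=(X_1,\dots,X_k)$ a *profile* and write $m=\sum_i|X_i|$. The pools in our lower bounds are disjoint. The *effective class* $\widehat H$ is the set of labelings of $\bigcup_iX_i$ by $\mathcal H$.

**Query algorithms.** A query algorithm $\mathcal A$ for $X$ adaptively requests labels from agents who own the points, and it may be randomized. When it stops, the answers must determine all labels in $\bigcup_iX_i$. It never sends the same request to the same agent twice, but it may request a label that is already implied.

Let $Q_i(\mathcal A)$ be the expected number of requests to agent $i$, and let $Q(\mathcal A)=\sum_iQ_i(\mathcal A)$. The minimum of $Q(\mathcal A)$ is $Q^*(X)$, and the corresponding minimum for agent $i$ alone is $Q^*(X_i)$.

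**Fact 1** (Cohen and Shao, 2024, Theorem 1 in the arXiv version). *If $Q(\mathcal A)=Q^*(X)$, then $Q_i(\mathcal A)\le Q^*(X_i)$ for every $i$.*

**Strategic agents.** A *protocol* $M$ maps each reported profile $R$ to a query algorithm $M(R)$ for $R$. Agent $i$ sees the requests addressed to her and, at the end, the labels of $R_i$. Showing her more would not affect our lower bounds. The protocol has *ratio* $\rho$ if $Q(M(X))\le\rho\,Q^*(X)$ for every $X$.

A *deviation* of agent $i$ consists of a report $R_i\subseteq X_i$ and a rule for querying points of $X_i$ during and after the run of $M(R_i,X_{-i})$. For every target, she must answer all requests correctly and output the correct labels of $X_i$. The *cost* of the deviation is the expected number of distinct points she actually queries. It is *audited* if she queries every point requested from her.

**Definition 1** (Strategyproofness). For $\alpha\ge1$, a protocol $M$ is *$\alpha$-strategyproof* if
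$$Q_i(M(X))\le\alpha\cdot\mathrm{cost}(D)$$
for every profile $X$, agent $i$ and deviation $D$ of that agent. We omit $\alpha$ when it is $1$. The protocol is *strategyproof with audits* if the inequality holds with $\alpha=1$ for audited deviations.

Reporting $R_i=\emptyset$ and learning alone is an audited deviation. Hence strategyproofness, with or without audits, implies IR with respect to every baseline.

**Definition 2** (Bayesian strategyproofness). Let the pools be drawn from public distributions, independently of each other and of the target. A protocol is *Bayesian $\alpha$-strategyproof* if the inequality of Definition 1 holds in expectation over $X_{-i}$, for every possible $X_i$ and every deviation whose report depends only on $X_i$.

## 3 Lower Bounds Without Audits

We first extend Example 1.1 to many agents. Section 3.2 applies the same construction to Bayesian incentives, and Section 3.3 gives a separate construction for uniform priors.

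### 3.1 Strategyproof Protocols Can Be Forced to Label Almost Everything

**Theorem 1.** *Let $\alpha\ge1$ and $\varepsilon>0$, and let $1\le r<k$ and $1\le t\le n$ be integers. There are a class and a prior such that every $\alpha$-strategyproof protocol $M$ for $k$ agents has a profile $X$ with $m=kn+r$,*
$$Q^*(X)\le r(t+1)+\varepsilon,\qquad Q(M(X))\ge\frac{(k-r)n}{\alpha}\left(\frac r{r+1}-\frac{\alpha-1}t\right)-\varepsilon .$$
*For $k=2$ and $r=t=1$, the class can be taken to consist of $n^2+3$ halfspaces in $\mathbb R^6$.*

The domain contains disjoint sets $P_1,\dots,P_k$ of $n$ *base points* each. It also contains a *hint* $z_B$ for every $t$-element subset $B$ of any one $P_i$. A labeling *clears* agent $i$ if it vanishes on $B\cup\{z_B\}$ for some such $B\subseteq P_i$. The class $\mathcal H$ consists of all labelings that obey two rules.

- **(H1)** If $B\subseteq P_i$ and $z_B$ has label $0$, then all of $P_i\setminus B$ has label $0$.
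- **(H2)** If at least $r$ agents are cleared, then all base points have label $0$.

The all-zero labeling $h_0$ has prior probability $1-\delta$, and the other hypotheses share the remaining mass equally. Agent $i$ is *poor* if $X_i=P_i$, and *rich* if $X_i=P_i\cup\{z_{B_i}\}$ for some $B_i\subseteq P_i$.

The first lemma says that only rich agents can certify the target cheaply.

**Lemma 1.** *Suppose that $s$ agents are rich and the others are poor.*

1. *If $s\ge r$, then $Q^*(X)\le s+rt+\delta kn$.*
2. *On target $h_0$, every run of every query algorithm sends at least $s+t\min(s,r)$ requests to rich agents.*

The second says that a rich agent can do a poor agent's work at a $t/n$ fraction of the price.

**Lemma 2.** *Fix $M$, $i$ and $X_{-i}$. A rich agent $i$ has a deviation with report $P_i$ whose cost, averaged over a uniformly random $B_i$, is at most*
$$1+\delta n+\frac tn\,Q_i(M(P_i,X_{-i})).$$

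With $r+1$ rich agents, Lemma 1 makes them pay about $1+tr/(r+1)$ each on average. By Lemma 2, they will hide their hints unless poor agents are asked for most of their points in profiles with $r$ rich agents. Those profiles have a small optimum. The proofs are in Appendices A and B.

For $\varepsilon\in(0,1)$, take $r=\lceil4/\varepsilon\rceil$, $k=\lceil4r/\varepsilon\rceil$ and $t=\max\{1,\lceil4(\alpha-1)/\varepsilon\rceil\}$. The lower bound in Theorem 1 is then at least $(1-3\varepsilon/4)kn/\alpha-\varepsilon$. Taking $n$ large gives the following.

**Corollary 1.** *For all $\alpha\ge1$ and $\varepsilon\in(0,1)$ there are constants $k$ and $q$ with the following property. For arbitrarily large $m$, there are a class and a prior on which every $\alpha$-strategyproof protocol for $k$ agents has a profile of size $m$ with*
$$Q^*(X)\le q\qquad\text{and}\qquad Q(M(X))\ge(1-\varepsilon)m/\alpha.$$
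*For $\alpha=1$, we have $q=O(1/\varepsilon)$ and $k=O(1/\varepsilon^2)$.*

### 3.2 Bayesian Incentives Do Not Avoid the Loss

One might hope that the bad profiles are rare, or that an agent who is uncertain about the other pools is easier to satisfy. The next theorem rules out both in general.

**Theorem 2.** *Fix $\alpha\ge1$ and $\varepsilon\in(0,1)$. For every sufficiently large $n$, there are a class, a prior and $k=O(\log n)$ independent random pools, each of size $n$ or $n+1$, such that $\mathbb E\,Q^*(X)=O(\log n)$ and every Bayesian $\alpha$-strategyproof protocol satisfies*
$$\mathbb E\,Q(M(X))\ge(1-\varepsilon)\,kn/\alpha.$$
*The hidden constants depend only on $\alpha$ and $\varepsilon$.*

We make each agent rich with a small constant probability and choose $r$ slightly below the expected number of rich agents. The proof is in Appendix C.

The bound with $\alpha=1$ also applies to indirect mechanisms. Consider any game without payments in which agents with these pools query privately, exchange arbitrary messages, and must end with correct labels. In a Bayes–Nash equilibrium, the queries actually made form a query algorithm for each profile. A rich agent can run her poor type's strategy and answer its queries as in Lemma 2. This is the only deviation that the proof uses.

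### 3.3 A Uniform Prior Does Not Avoid the Loss

So far, the agents' work has consisted of excluding unlikely hypotheses. The loss also occurs when all labelings are equally likely.

**Theorem 3.** *For arbitrarily large $m$ there is a class with a uniform prior on which every strategyproof protocol for two agents has a profile $X$ of size $m$ with*
$$Q^*(X)\le18\log_2m\qquad\text{and}\qquad Q(M(X))\ge m/24.$$
*The induced prior on the effective class of $X$ is also uniform.*

Here a rich agent hides $O(\log^2m)$ points. Some of them reveal a randomly shifted copy of one coordinate of the target. The shift is unknown to the principal, and the copy lets her answer almost every request for free. The construction and proof are in Appendix D.

## 4 Matching Protocols Without Audits

We use two simple protocols.

The first is random serial dictatorship, denoted RSD. It orders the agents uniformly at random. Each agent in turn recovers her reported pool by a deterministic algorithm that is optimal for the posterior, given all labels of her predecessors.

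The second, $\mathrm{MIX}_\alpha$, tosses one coin. With probability $1/\alpha$, every agent recovers her reported pool alone and optimally. Otherwise the protocol runs an optimal algorithm for the reported profile.

**Theorem 4.** *For every class, prior and number of agents, the following hold.*

1. *RSD is strategyproof, and on every profile*
$$Q(\mathrm{RSD}(X))\le\min\left\{(m+1)\frac{Q^*(X)}{Q^*(X)+1},\ |\widehat H|-1\right\}.$$
*On profiles whose induced prior on $\widehat H$ is uniform, its ratio is $O(m/\log m)$.*
2. *$\mathrm{MIX}_\alpha$ is $\alpha$-strategyproof, and $Q(\mathrm{MIX}_\alpha(X))\le m/\alpha+Q^*(X)$.*

The proof is in Appendix E. Part 2 shows that the fraction $1/\alpha$ in Corollary 1 and Theorem 2 cannot be increased. Part 1 and Theorem 3 give a worst-case ratio of $\Theta(m/\log m)$ for uniform priors.

The dependence on the optimum is also nearly tight. Take $\alpha=t=1$ and $q=2r$ in Theorem 1, and let $k,n\to\infty$ and $\varepsilon\to0$. The optimum is at most $q$ in the limit, and the fraction of points that must be labeled tends to $q/(q+2)$. On such profiles RSD labels a fraction of at most $q/(q+1)$ in the limit. So the fraction that can be saved is determined within a factor of two.

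## 5 With Audits, the Optimal Ratio Is $(k+1)/2$

Under audits every request costs one query, whatever the agent has hidden. This removes the dependence on $m$.

**Theorem 5.** *Let $k\ge2$. For every class and prior, there is a protocol that is strategyproof with audits and has ratio $(k+1)/2$. For every $\rho<(k+1)/2$, there are a class and a prior on which no protocol that is strategyproof with audits has ratio $\rho$.*

We make each agent's workload depend on her own queries and on half of everyone else's. For a profile $R$, define
$$f_i(R)=\min_{\mathcal A}\Big(Q_i(\mathcal A)+\frac12\sum_{j\ne i}Q_j(\mathcal A)\Big),$$
where $\mathcal A$ ranges over query algorithms for $R$. The minimizers may differ between agents. Nevertheless, one algorithm meets all $k$ budgets.

**Lemma 3.** *For every $R$, there is a query algorithm $\mathcal A$ for $R$ with $Q_i(\mathcal A)\le f_i(R)$ for all $i$.*

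**Algorithm 1** (input: a reported profile $R$).

1. Choose $\mathcal A$ as in Lemma 3.
2. If $Q^*(R_i)\le f_i(R)$, set $p_i=1$. Otherwise choose $p_i\in[0,1)$ so that
$$p_i\,Q^*(R_i)+(1-p_i)\,Q_i(\mathcal A)=f_i(R).$$
3. Select each agent $i$ independently with probability $p_i$. Every selected agent recovers $R_i$ alone and optimally, using no other agent's labels.
4. Run $\mathcal A$. Answer its requests to selected agents from the recovered labels, and forward all other requests.

Agent $i$ receives exactly $\min\{f_i(R),Q^*(R_i)\}$ requests in expectation. Hiding points can lower $f_i$, but only by as much as she must then spend on those points herself. The proofs of Lemma 3 and Theorem 5 are in Appendix F.

The IR conversion of Cohen and Shao runs in polynomial time for the greedy baseline. It has no strategyproof counterpart under a standard assumption, even against very simple deviations.

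**Proposition 1.** *Let the class and prior be listed explicitly. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time protocol, even for one agent, makes all deviations of the following form unprofitable: report a subset, perform all requested queries, and then query the remaining points unless their labels are all determined.*

The proof is in Appendix G.

## 6 Discussion

Preventing agents from leaving is free. Preventing them from hiding points costs a factor of $(k+1)/2$ with audits, and without audits it can remove almost all the savings of active learning.

Several questions remain. First, our bounds are tight in the pool size but not in the size of the class: the halfspace instance forces a ratio of $\Omega(\sqrt{|\mathcal H|})$, while RSD guarantees $O(|\mathcal H|)$. Second, there is a gap between the fractions $q/(q+2)$ and $q/(q+1)$. Third, our proofs use exact recovery, and we do not know what happens when a small probability of error is allowed. Finally, the price for simple classes such as thresholds on a line is open.

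## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For part 1, query all $s$ hints and the sets $B_i$ of $r$ rich agents. If all answers are $0$, then (H2) determines every base point. Otherwise query all remaining base points. The second case has probability at most $\delta$.

For part 2, let $Y$ be the set of points requested in a run on $h_0$. Every hypothesis that vanishes on $Y$ must vanish on all pools. A labeling that is $1$ on a single hint and $0$ elsewhere belongs to $\mathcal H$. Hence $Y$ contains all $s$ hints of the profile.

Suppose that fewer than $\min(s,r)$ rich agents have $B_i\subseteq Y$. Let $h$ be $0$ on
$$Y\cup\bigcup_{i\text{ rich}}(P_i\setminus B_i)$$
and $1$ on the rest of the domain. The hints with label $0$ are exactly those of the rich agents, so (H1) holds. The cleared agents are exactly the rich agents with $B_i\subseteq Y$. There are fewer than $r$ of them, so (H2) holds, and $h\in\mathcal H$.

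There are also fewer than $s$ of them, so some rich agent has a point in $B_i\setminus Y$. The hypothesis $h$ is $1$ at this point and vanishes on $Y$, a contradiction. Thus $Y$ contains $s$ hints and at least $\min(s,r)$ of the sets $B_i$. Only rich agents own these points. ∎

**Proof of Lemma 2.** The agent reports $P_i$ and privately queries $z_{B_i}$. If its label is $0$, she answers $0$ to requests outside $B_i$ and queries the requested points inside $B_i$. Her answers are correct by (H1). If its label is $1$, she queries every requested point. At the end she receives the labels of $P_i$, so she knows all labels of $X_i$.

On targets other than $h_0$ she makes at most $1+n$ queries. On $h_0$ she makes $1+|Y\cap B_i|$ queries, where $Y\subseteq P_i$ is the set requested from her. Neither her report nor her answers depend on $B_i$, so $Y$ is independent of $B_i$. Her average cost is therefore at most
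$$1+\delta n+(1-\delta)\frac tn\,\mathbb E\big[\,|Y|\ \big|\ h_0\big]\le1+\delta n+\frac tn\,Q_i(M(P_i,X_{-i})).\qquad∎$$

## Appendix B: Proof of Theorem 1

Choose a uniformly random set $S$ of $r+1$ agents. Make them rich, with independent uniform sets $B_i$, and make the others poor. Call this profile $X^+$. Then choose $I$ uniformly from $S$ and delete her hint to obtain $X$. Conditional on $X$, the agent $I$ is uniform among its $k-r$ poor agents. Writing $T=\mathbb E\,Q_I(M(X))$, we get
$$\mathbb E\,Q(M(X))\ge(k-r)T.$$

By Lemma 1(2), $\alpha$-strategyproofness and Lemma 2,
$$(1-\delta)\Big(1+\frac{tr}{r+1}\Big)\le\mathbb E\,Q_I(M(X^+))\le\alpha\Big(1+\delta n+\frac tnT\Big).$$
Hence
$$T\ge\frac nt\left(\frac{1-\delta}{\alpha}\Big(1+\frac{tr}{r+1}\Big)-1-\delta n\right).$$
The right side does not depend on $M$. As $\delta\to0$, it tends to
$$\frac n\alpha\left(\frac r{r+1}-\frac{\alpha-1}t\right).$$
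So for small enough $\delta$, some realization of $X$ satisfies the claimed lower bound. Every realization has size $kn+r$. By Lemma 1(1), it has $Q^*(X)\le r(t+1)+\varepsilon$ once $\delta\le\varepsilon/(kn)$.

**Halfspaces.** Let $k=2$ and $r=t=1$. Write $x^i_b$ for the base points and $z^i_b$ for the corresponding hints, where $b\in[n]$. Place them at
$$x^1_b=(1-b^2,\,2b,\,-1,\,0,0,0),\qquad z^1_b=(b^2,\,-2b,\,1,\,0,0,0),$$
and place the points of agent 2 in the same way in the last three coordinates.

Let $h_0$ be a halfspace that misses the domain. The other hypotheses have the form $\mathbf 1[\langle w,\cdot\rangle>1/2]$, with the following choices of $w$.

- The vectors $w=e_3$ and $w=e_6$ give $g_1$ and $g_2$, where $g_i$ is positive exactly on the hints of agent $i$.
- For $b,c\in[n]$, the vector $w=(1,b,b^2,1,c,c^2)$ gives $h_{b,c}$. We have $\langle w,x^1_{b'}\rangle=1-(b-b')^2$ and $\langle w,z^1_{b'}\rangle=(b-b')^2$, and similarly for agent 2. So $h_{b,c}$ is positive exactly on $x^1_b$, on $x^2_c$, and on all hints other than $z^1_b$ and $z^2_c$.

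All these labelings obey (H1) and (H2), so Lemma 1(1) and Lemma 2 remain valid for this subclass.

We used Lemma 1(2) only when both agents are rich, say with hints $z^1_b$ and $z^2_c$. On $h_0$, excluding $g_1$ and $g_2$ requires both hints. Excluding $h_{b,c}$ requires $x^1_b$ or $x^2_c$. This gives the three requests that the lemma asserts. ∎

## Appendix C: Proof of Theorem 2

Use the construction of Section 3.1 with
$$\eta=\frac\varepsilon5,\quad t=\Big\lceil\frac{2\alpha}\eta\Big\rceil,\quad k=\Big\lceil\frac{2\ln n}{\eta^3}\Big\rceil,\quad\mu=\eta k,\quad r=\lceil(1-\eta)\mu\rceil,\quad\delta=\frac1n,$$
where $n\ge t$. In particular $1/n\le\eta$.

Each agent is independently rich with probability $\eta$, with a uniform $B_i$, and is poor otherwise. The number $s$ of rich agents has mean $\mu$. By the Chernoff bound,
$$\Pr[s<r]\le e^{-\eta^2\mu/2}\le1/n.$$
We apply Lemma 1(1) when $s\ge r$ and query everything otherwise. This gives
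$$\mathbb E\,Q^*(X)\le\mu+rt+2k=O(\log n).$$

Let $W$ be the expected total number of requests to rich agents under $M$. By Lemma 1(2),
$$W\ge(1-1/n)^2\,tr\ge(1-3\eta)\,t\mu.$$

Put $T_i=\mathbb E_{X_{-i}}Q_i(M(P_i,X_{-i}))$ and $T=\frac1k\sum_iT_i$. The distribution of $X_{-i}$ does not depend on $X_i$. Bayesian $\alpha$-strategyproofness and Lemma 2 therefore give
$$W\le\sum_i\eta\,\alpha\Big(2+\frac tnT_i\Big)=\alpha\mu\Big(2+\frac tnT\Big).$$
Comparing the two bounds on $W$,
$$T\ge\frac n\alpha\Big(1-3\eta-\frac{2\alpha}t\Big)\ge(1-4\eta)\frac n\alpha.$$
Counting only the requests to poor agents, we conclude that
$$\mathbb E\,Q(M(X))\ge(1-\eta)kT\ge(1-\varepsilon)kn/\alpha.\qquad∎$$

## Appendix D: Proof of Theorem 3

Let $L\ge1$, $G=\{0,1\}^L$, $N=2^L$ and $t=16L+8$. The hypotheses are the triples $(a,b_1,b_2)\in[t]\times G\times G$, with the uniform prior. For each $i\in\{1,2\}$, the domain has three kinds of points.

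- *Base points* $x^i_{a',b'}$, for $a'\in[t]$ and $b'\in G$. The label is $1$ exactly when $(a,b_i)=(a',b')$. These points form $P_i$.
- *Key points* $z^i_{\sigma,\ell}$, for $\sigma:[t]\to G$ and $\ell\in[L]$. The label is the $\ell$-th bit of $b_i\oplus\sigma(a)$.
- *Local points* $u^i_{a',\ell}$, for $a'\in[t]$ and $\ell\in[L]$. The label is $1$ exactly when $a=a'$ and the $\ell$-th bit of $b_{3-i}$ is $1$.

A poor agent $i$ has the pool $P_i$. A rich agent with key $\sigma_i$ also has her $tL$ local points and the $L$ key points for $\sigma_i$. The set $P_1\cup P_2$ distinguishes all hypotheses. So in every profile below, the effective prior is uniform and the target must be identified.

**One rich agent.** Let agent $i$ be rich and the other agent poor. Since $2L\le N$, the size of the profile satisfies
$$m=2tN+(t+1)L\le3tN.$$
Her key points reveal $v_i=b_i\oplus\sigma_i(a)$. Among the $t$ points $x^i_{a',\,v_i\oplus\sigma_i(a')}$, only the one with $a'=a$ is positive, so these reveal $(a,b_i)$. The $L$ local points with index $a$ then reveal $b_{3-i}$. Hence
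$$Q^*(X)\le t+2L=18L+8\le18\log_2m.$$

**Two rich agents.** Give the algorithm $v_1$ and $v_2$ for free, which fixes the labels of all key points in the profile. The posterior is uniform on $t$ hypotheses, one for each value of $a$. Every other point is positive on at most one of them.

It follows that, for $j\le t-2$, a deterministic algorithm identifies at most $j$ of these hypotheses within $j$ queries. Its average cost is at least
$$\frac{1+2+\dots+(t-1)+(t-1)}t\ge\frac t2.$$
By averaging, the same bound holds for randomized algorithms.

**The deviation.** A rich agent $i$ reports $P_i$ and privately learns $v_i$ with $L$ queries. When asked about $x^i_{a',b'}$, she queries it if $b'\oplus\sigma_i(a')=v_i$. Otherwise she answers $0$, which is correct. At the end, the labels of $P_i$ tell her $(a,b_i)$, and $L$ local queries identify the target.

Let $\sigma_1,\sigma_2$ be independent and uniform. Fix the target, the other agent's key and the protocol's coins. The set of points requested from agent $i$ is then fixed, whatever $\sigma_i$ is. Among the requested points with $a'=a$, she queries at most one. She queries a requested point with $a'\ne a$ exactly when
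$$\sigma_i(a')\oplus\sigma_i(a)=b'\oplus b_i,$$
which has probability $1/N$.

Her average cost is thus at most $2L+1+T_i/N$. Here $T_i$ is the expected number of requests to a poor agent $i$ when the other agent is rich with a uniform key.

**Conclusion.** Apply strategyproofness to both agents in the profile with two rich agents, and average over the keys. This gives
$$\frac t2\le4L+2+\frac{T_1+T_2}N=\frac t4+\frac{T_1+T_2}N.$$
So some $T_i$ is at least $tN/8\ge m/24$. Some profile with one rich agent therefore has $Q(M(X))\ge m/24$. ∎

## Appendix E: Proof of Theorem 4

**RSD is strategyproof.** Fix the order, and give agent $i$ the labels of her predecessors for free. These labels do not depend on her behavior. Together with her own answers, they determine all requests she receives and the final labels of $R_i$.

Any deviation is therefore an algorithm that recovers $X_i$ alone under the posterior. When she is truthful, she runs an optimal such algorithm.

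**Label complexity of RSD.** Let $\mathcal A$ be a deterministic optimal algorithm for $X$. On target $h$, let it send $q_i(h)$ requests to agent $i$, and let $q(h)=\sum_iq_i(h)$.

On her turn, agent $i$ could simulate $\mathcal A$ using her predecessors' labels, and query the rest of her pool if $\mathcal A$ ever addresses a successor. Her optimal algorithm does at least as well in expectation.

On target $h$, the algorithm $\mathcal A$ addresses at most $q(h)$ agents other than $i$. All of them precede $i$ with probability at least $1/(q(h)+1)$. In that event the simulation costs her $q_i(h)\le|X_i|$, and otherwise it costs at most $|X_i|$. Summing over the agents and applying Jensen's inequality,
$$Q(\mathrm{RSD}(X))\le m-\mathbb E\,\frac{m-q(h)}{q(h)+1}=(m+1)\Big(1-\mathbb E\,\frac1{q(h)+1}\Big)\le(m+1)\frac{Q^*(X)}{Q^*(X)+1}.$$

An optimal algorithm never requests a label that is already determined. So each request of RSD eliminates a member of $\widehat H$, and there are at most $|\widehat H|-1$ requests.

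Under a uniform effective prior, the entropy bound gives $Q^*(X)\ge\log_2|\widehat H|$. If $|\widehat H|=1$, RSD makes no requests. If $2\le|\widehat H|\le\sqrt m$, its ratio is at most $\sqrt m$. If $|\widehat H|>\sqrt m$, its ratio is at most $2m/\log_2m$.

**The protocol $\mathrm{MIX}_\alpha$.** By Fact 1, a truthful agent pays at most $Q^*(X_i)$ in expectation for either outcome of the coin.

When the agents learn alone, everything that agent $i$ sees can be simulated from her own queries. Conditional on this outcome, any deviation costs at least $Q^*(X_i)$. Its overall cost is thus at least $Q^*(X_i)/\alpha$, which proves $\alpha$-strategyproofness.

The two outcomes of the coin cost at most $m$ and exactly $Q^*(X)$ in total, respectively. This gives the bound on label complexity. ∎

## Appendix F: Proofs of Lemma 3 and Theorem 5

**Proof of Lemma 3.** Let $K$ be the set of vectors $(Q_1(\mathcal A),\dots,Q_k(\mathcal A))$ over all query algorithms for $R$. There are finitely many deterministic algorithms, so $K$ is a polytope.

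Suppose that $f=(f_i(R))_i$ lies outside $K+\mathbb R^k_{\ge0}$. By separation, there is a nonzero $w\ge0$ with
$$w\cdot f<\lambda:=\min_{y\in K}w\cdot y.$$
Put $\gamma_i=\max\{w_i,\,2\max_{j\ne i}w_j\}>0$. Every $y\in K$ satisfies
$$w\cdot y\le\gamma_i\Big(y_i+\frac12\sum_{j\ne i}y_j\Big).$$
Hence $\lambda\le\gamma_if_i$ for every $i$, and so $w\cdot f\ge\lambda\sum_iw_i/\gamma_i$.

Relabel the agents so that $w_1\ge w_2\ge\dots\ge w_k$. If $w_1\ge2w_2$, then $w_1/\gamma_1=1$. Otherwise
$$\frac{w_1}{\gamma_1}+\frac{w_2}{\gamma_2}=\frac{w_1}{2w_2}+\frac{w_2}{2w_1}\ge1.$$
Since $\lambda\ge0$, both cases give $w\cdot f\ge\lambda$, a contradiction. ∎

**Ratio of Algorithm 1.** Let $M$ denote Algorithm 1. The simulated algorithm $\mathcal A$ receives true labels whichever agents are selected. Therefore
$$Q_i(M(R))=p_iQ^*(R_i)+(1-p_i)Q_i(\mathcal A)=\min\{f_i(R),Q^*(R_i)\}.$$
Substituting one optimal algorithm into the definition of every $f_i$ gives
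$$Q(M(R))\le\sum_if_i(R)\le\Big(1+\frac{k-1}2\Big)Q^*(R).$$

**Strategyproofness with audits.** Consider an audited deviation of agent $i$ at $X$, and let $R=(R_i,X_{-i})$.

Suppose first that $Q^*(R_i)\le f_i(R)$. Then she is always selected, and everything she sees can be simulated from her own queries. The deviation costs at least $Q^*(X_i)\ge Q_i(M(X))$.

Otherwise she receives $f_i(R)$ requests in expectation. Since the deviation is audited, it costs at least $f_i(R)+d$, where $d$ is the expected number of points she queries in $X_i\setminus R_i$.

We build a query algorithm for $X$ as follows. First run a minimizer in the definition of $f_i(R)$, which recovers all reported labels. Then simulate $M(R)$ together with the deviation, making real requests only for the points that she queries in $X_i\setminus R_i$. This recovers $X_i$, and it adds $d$ expected requests, all to agent $i$. Hence
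$$Q_i(M(X))\le f_i(X)\le f_i(R)+d,$$
and the deviation is not profitable.

**Lower bound.** We follow the pairing argument of Koutsoupias (2014). Each agent $i$ has base points $x^i_1,\dots,x^i_n$ and possibly one more point $z^i$. The all-zero hypothesis $h_0$ has probability $1-n^{-2}$. The remaining mass is split equally among $h_1,\dots,h_n$, where $h_\ell$ is positive exactly on the points $x^i_\ell$ and $z^i$ for all $i$.

Let $X^S$ be the profile in which exactly the agents in $S$ have the extra point. If $S\ne\emptyset$, then $Q^*(X^S)\le1+1/n$: query one extra point, and if it is positive, query one agent's base points.

Let $M$ be strategyproof with audits and have ratio $\rho$, and let $S\neq\emptyset$. A run on $h_0$ that requests no extra point makes at least $n$ requests. So the probability that the target is $h_0$ and no extra point is requested is at most $2\rho/n$. It follows that
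$$\sum_{i\in S}Q_i(M(X^S))\ge\theta:=1-n^{-2}-2\rho/n.$$

The label of $z^j$ is determined by the labels of agent $j$'s base points. She can therefore hide $z^j$, follow the instructions, and make no further query. Strategyproofness with audits gives
$$Q_j(M(X^{\{i\}}))\ge Q_j(M(X^{\{i,j\}}))\qquad(j\ne i).$$
Summing over $i$ and grouping the terms by unordered pairs,
$$k\rho\Big(1+\frac1n\Big)\ge\sum_iQ(M(X^{\{i\}}))\ge k\theta+\binom k2\theta.$$
For $\rho<(k+1)/2$, this is false once $n$ is large enough. ∎

## Appendix G: Proof of Proposition 1

Take a feasible set cover instance with $m$ sets and optimum $\tau$. The agent's points are the sets. Each element gives a hypothesis that is positive exactly on the sets containing it. These hypotheses share prior mass $\delta=1/(4m)$, and the all-zero hypothesis $h_0$ has the rest.

The set $Y$ of points that the protocol requests on $h_0$ must be a cover. Reporting an optimal cover and deviating as in the statement costs at most $\tau+\delta m$. If this is not profitable, then
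$$(1-\delta)\,\mathbb E|Y|\le\tau+\delta m.$$
Since $|Y|\le m$, we get $\mathbb E|Y|\le\tau+2\delta m=\tau+\frac12$.

The variable $|Y|$ is an integer and is at least $\tau$, so it equals $\tau$ with probability at least $1/2$. Simulating the protocol on $h_0$ therefore solves set cover in randomized polynomial time with one-sided error. ∎
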